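# Learning a Density with JKO Steps: the Threshold $d/4$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jordan-Kinderlehrer-Otto (JKO) scheme, started from $n$ samples in $\mathbb R^d$, defines a normalising flow whose layers solve convex problems. Run backwards to the end, this flow only returns the samples. We determine what it learns when it is stopped $k$ layers earlier, with no parametrisation and no added smoothing. For densities of Hölder regularity $s\le 2$ and the best time step, the total variation risk is, up to logarithmic factors, exactly
$$n^{-\frac{2s\kappa}{d(s+2\kappa)}},\qquad \kappa=\min(k,d/4).$$
This is the minimax rate if and only if $k\ge d/4$. In particular, one semi-discrete step is optimal exactly when $d\le4$, and projecting onto $n$ barycentres after each step prevents optimality in every higher dimension. The proof rests on three properties of the JKO step: a convexity inequality with respect to the initial measure, a Weyl law valid for all Laguerre diagrams, and a second-order inequality under projective deformations of the data.

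## Introduction

A normalising flow [11] sends a data distribution to the standard Gaussian $\gamma$ through a composition of invertible maps, and generates new samples by running this composition backwards. One way of choosing the maps [19] is the JKO scheme [10]
$$\rho_{j+1}=\arg\min_\rho\ \mathrm{KL}(\rho\,|\,\gamma)+\frac1{2\tau}W_2^2(\rho_j,\rho).\tag{0.1}$$
Giton [8] proposed to solve each step through its concave Kantorovich dual, starting from the empirical measure of the data. The first iterate is then a maximum of Gaussians, one on each Laguerre cell, as in [13]. This leaves open the statistical question: do these iterates approximate the density from which the data were drawn, and how well?

Existing results address other questions. Cheng, Lu, Tan and Xie [4] prove generation guarantees when the steps started from the true distribution are solved accurately. Gallouët, Giton and Kobeissi [7] bound the $W_2$ distance between a stochastic semi-discrete scheme and the Fokker-Planck flow, under a separation assumption. Minimax rates are known for transport estimators fitted within a class of smooth maps [18], and for diffusion models built on kernel estimators [21]. In (0.1), the only smoothing comes from the steps themselves, and it is nonlinear. To our knowledge, no statistical rate in total variation was known for these iterates.

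We find the rate for every number of steps $k$ and every dimension $d$. The threshold $k=d/4$ can be guessed from the linear implicit Euler scheme, since the kernel of $(I-\tau\Delta)^{-k}$ is square integrable when $k>d/4$. However, the first JKO step is far from this linear model. Its Brenier potential is piecewise affine, and its cells can be arbitrarily thin. For $k=1$, the loss of optimality in dimension five recalls the one found for least squares in convex regression [12].

Section 1 states the result and Section 2 gathers basic facts. In Section 3, we show that a JKO step lies above its linearisation on a logarithmic scale. Section 4 bounds the eigenvalues of this linearisation and deduces the size of the fluctuations, for data distributions with no regularity. Section 5 controls the bias and Section 6 proves the lower bounds.

## 1 Estimating a density with JKO steps

Let us fix integers $d,k\ge1$, an exponent $0<s\le2$, and a constant $M$ that is large enough in terms of $d$ and $s$. Let $\mathcal C$ be the set of probability densities $p$ on $\mathbb R^d$ such that $p\le M$, $\int e^{|x|}p\le M$ and
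$$|p(x)-p(y)|\le M|x-y|^s\ \text{ if }s\le1,\qquad |\nabla p(x)-\nabla p(y)|\le M|x-y|^{s-1}\ \text{ if }s>1.$$
These densities may vanish. It is classical that every estimator based on $n$ samples has a worst-case $L^1$ risk of order at least $n^{-s/(2s+d)}$ on such a class, see for instance [20].

Throughout, $n$ is large enough in terms of $(d,k,s,M)$, and $C$ denotes constants depending only on these four parameters. We write $A\lesssim B$ for $A\le(\ln n)^CB$. The distance $W_2$ is associated with the cost $|x-y|^2$, and $B_R$ is the closed ball of radius $R$ centred at the origin.

Let $X_1,\dots,X_n$ be independent with density $p$, and let $(\rho_j)$ be given by (0.1) with $\rho_0=\frac1n\sum_i\delta_{X_i}$ and $0<\tau\le1$. We set
$$\mathcal R_n(k,\tau)=\sup_{p\in\mathcal C}\mathbb E\|\rho_k-p\|_1,\qquad \delta=\frac{n^{-2/d}}\tau,\qquad\kappa=\min\Big(k,\frac d4\Big).$$

**Theorem 1.1.** *For all $0<\tau\le1$,*
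$$\tau^{s/2}+\min(1,\delta)^k\ \lesssim\ \mathcal R_n(k,\tau)\ \lesssim\ \tau^{s/2}+\delta^\kappa.\tag{1.1}$$
*Consequently,*
$$n^{-\beta}\ \lesssim\ \inf_{0<\tau\le1}\mathcal R_n(k,\tau)\ \lesssim\ n^{-\beta},\qquad\beta=\frac{2s\kappa}{d(s+2\kappa)}.\tag{1.2}$$
*The exponent $\beta$ equals the minimax exponent $s/(2s+d)$ if $k\ge d/4$, and is strictly smaller otherwise.*

The upper bound in (1.1) follows from Theorems 4.1 and 5.1, and the lower bound from Propositions 6.1 and 6.2. Taking $\tau=n^{-2\beta/s}$ gives the upper bound in (1.2). The lower bound in (1.2) comes from (1.1) when $k\le d/4$, and from the minimax bound otherwise.

Let us translate this into a statement on the flow. The optimal map from $\rho_j$ back to $\rho_{j-1}$ is $T_j=\mathrm{id}+\tau\nabla\ln(\rho_j/\gamma)$, see Section 2. By Brenier's theorem, it is almost everywhere invertible for $j\ge2$.

**Corollary 1.2.** *Perform $k$ steps of size $\tau=n^{-2\beta/s}$, followed by $k'=\lceil6\ln n\rceil$ steps of size $1$. Then the generator $G=T_{k+1}\circ\dots\circ T_{k+k'}$ satisfies*
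$$\sup_{p\in\mathcal C}\mathbb E\|G_\#\gamma-p\|_1\lesssim n^{-\beta}.$$

*Proof.* Using $\gamma$ as a competitor in (0.1) gives $\mathbb E\,\mathrm{KL}(\rho_1|\gamma)\le C/\tau\le Cn^2$. The relative entropy does not increase afterwards. For a step of size $1$, the formula for $T_j$ and the Gaussian logarithmic Sobolev inequality give $W_2^2(\rho_j,\rho_{j-1})\ge2\,\mathrm{KL}(\rho_j|\gamma)$. Using $\rho_{j-1}$ as a competitor, we see that such a step at least halves the relative entropy. Since $G_\#\rho_{k+k'}=\rho_k$, Pinsker's inequality yields $\mathbb E\|G_\#\gamma-\rho_k\|_1\le C/n$. □

The lower bounds of Section 6 hold for every initial measure with at most $n$ atoms. Applying them with $k=1$ gives the following.

**Corollary 1.3.** *Consider an estimator obtained by one step of deterministic size $\tau\le1$ from a probability measure with at most $n$ atoms, which may depend on the data in any way. Its worst-case risk on $\mathcal C$ is $\gtrsim n^{-2s/(d(s+2))}$.*

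This covers the densities produced by the barycentric algorithm of [8] with exactly solved steps, after any number of iterations. They are not minimax optimal when $d\ge5$.

## 2 A JKO step as a maximum of Gaussians

Let us first remove the Gaussian weight. For a finite measure $\mu$ with mass $|\mu|$ and finite second moment, let $J_\tau\mu$ be the minimiser of
$$\int\rho\ln\rho+\frac1{2\tau}W_2^2(\mu,\rho)$$
among densities of mass $|\mu|$, with $J_\tau0=0$. The map $J_\tau$ commutes with isometries and with multiplication by positive constants. If $D_\lambda$ is the push-forward by $x\mapsto\lambda x$, then $D_\lambda J_\tau=J_{\lambda^2\tau}D_\lambda$.

Completing the square shows that a step of (0.1) is $J_{\tau/(1+\tau)}D_{1/(1+\tau)}$. Hence the measures $\sigma_j=D_{(1+\tau)^j}\rho_j$ satisfy
$$\sigma_j=J_{\tau_j}\sigma_{j-1},\qquad\tau_j=\tau(1+\tau)^{2j-1}\in[\tau,4^k\tau],\qquad 1\le j\le k.\tag{2.1}$$
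We write $\mathcal J=J_{\tau_k}\cdots J_{\tau_1}$.

Assume that $\mu=\sum_{i=1}^Nm_i\delta_{x_i}$, with distinct points and positive weights. For $\theta\in\mathbb R^N$, define
$$\rho_\theta(y)=\max_i\exp\Big(\theta_i-\frac{|y-x_i|^2}{2\tau}\Big),\qquad Z_i(\theta)=\int_{L_i(\theta)}\rho_\theta,$$
where the *Laguerre cell* $L_i(\theta)$ is the polyhedron on which the index $i$ attains the maximum.

As in [7, 8, 13], the concave function $\sum_im_i\theta_i-\int\rho_\theta$ tends to $-\infty$ at infinity. Its maximiser solves $Z_i(\theta)=m_i$ for all $i$, and $J_\tau\mu=\rho_\theta$. Indeed, every competitor $\sigma$ satisfies
$$\frac1{2\tau}W_2^2(\mu,\sigma)\ge\sum_im_i\theta_i-\int\sigma\ln\rho_\theta,\qquad\int\sigma\ln\sigma\ge\int\sigma\ln\rho_\theta,$$
with equalities for $\sigma=\rho_\theta$. We call $\theta$ the *potential* of $\mu$.

**Lemma 2.1.** *Let $\theta$ be the potential of $\mu$. If $Z_i(\theta')\le m_i$ for all $i$, then $\theta'\le\theta$.*

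*Proof.* Let $i$ maximise $\theta'_i-\theta_i$. Then $L_i(\theta)\subseteq L_i(\theta')$, so $m_i\ge Z_i(\theta')\ge e^{\theta'_i-\theta_i}m_i$. □

To reach general measures, we discretise. Cut $[-l,l)^d$ into cubes of side $1/l$. Let $Q_l$ send the mass of each cube to its centre, and the remaining mass to $(l,0,\dots,0)$. We write $\mu_l\to\mu$ for weak convergence together with convergence of masses and second moments. It implies $Q_l\mu_l\to\mu$. The map $J_\tau$ is continuous for this convergence [2, Theorem 4.1.2 and Chapter 9].

The next facts are essentially known. For the comparison principle and the $L^1$ contraction in a general setting, see [9].

**Proposition 2.2.** *Let $\mu\ne0$ and $\rho=J_\tau\mu$.*

1. *The density $\rho$ is positive, $u=\frac12|y|^2+\tau\ln\rho$ is convex, and $T=\nabla u$ pushes $\rho$ onto $\mu$.*
2. *If $\mu_l\to\mu$, then $J_\tau\mu_l\to\rho$ locally uniformly and in $L^1$.*
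3. *If $\mu\le\mu'$, then $J_\tau\mu\le J_\tau\mu'$. For arbitrary $\mu'$, we have $\|J_\tau\mu-J_\tau\mu'\|_1\le\|\mu-\mu'\|_1$, where $\|\cdot\|_1$ also denotes the total variation norm.*

Before the proof, let us record some consequences of the first point. Set $\xi(y)=T(y)-y=\tau\nabla\ln\rho(y)$, where $T(y)$ may be any subgradient of $u$. Convexity reads
$$\rho(y+z)\ge\rho(y)\exp\Big(\frac{z\cdot\xi(y)-|z|^2/2}\tau\Big).\tag{2.2}$$
Integrating in $z$ gives the first inequality below. Integrating in $y$, and then averaging $\int e^{z\cdot\xi/\tau}d\rho\le e^{|z|^2/2\tau}|\mu|$ over $z\sim\mathcal N(0,\frac\tau2I)$, gives the second:
$$\rho\,e^{|\xi|^2/2\tau}\le(2\pi\tau)^{-d/2}|\mu|,\qquad\int e^{|\xi|^2/4\tau}d\rho\le2^{d/2}|\mu|.\tag{2.3}$$
In particular, for every closed set $A$,
$$\rho(A+B_r)\ge\mu(A)-2^{d/2}e^{-r^2/4\tau}|\mu|.\tag{2.4}$$

*Proof of Proposition 2.2.* The first point is clear for finitely supported measures. Let $\mu_l\to\mu$, where each $\mu_l$ satisfies it. By (2.3), the convex functions $u_l$ are locally uniformly bounded above. No subsequence tends locally uniformly to $-\infty$, because $J_\tau\mu_l$ converges weakly to $\rho$. By compactness, $u_l$ therefore converges locally uniformly to a finite convex function, which is $u$. The gradients converge almost everywhere, and the densities converge in $L^1$ by Scheffé's lemma. This proves the first point for all $\mu$, and then the second.

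Monotonicity follows from Lemma 2.1 for measures with the same finite support. In general, apply this to $Q_l((1-\frac1l)\mu+\frac1l\mu')$ and $Q_l\mu'$, and let $l\to\infty$. Finally, integrate
$$|J_\tau\mu-J_\tau\mu'|\le J_\tau(\mu\vee\mu')-J_\tau(\mu\wedge\mu').\qquad\square$$

## 3 Linearising a JKO step through Prékopa's theorem

In this section, $\mu=\sum_im_i\delta_{x_i}$ has potential $\theta$, and we write $\rho=\rho_\theta$ and $L_i=L_i(\theta)$. Let $\Gamma_{ij}=L_i\cap L_j$, endowed with the $(d-1)$-dimensional Hausdorff measure. Define
$$(\mathcal Lw)_i=\frac1{m_i}\sum_{j\ne i}\frac{w_i-w_j}{|x_i-x_j|}\int_{\Gamma_{ij}}\rho,\qquad P=(I+\tau\mathcal L)^{-1}.$$
The graph Laplacian $\mathcal L$ is symmetric and non-negative on $L^2(\mu)$. By the maximum principle, $P$ is a stochastic matrix, and it preserves integrals against $\mu$.

Let $\iota:L^2(\mu)\to L^2(\rho)$ be the isometry $w\mapsto w\circ T$, and let $S=\iota P$.

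**Theorem 3.1.** *For every $f\in\mathbb R^N$, we have $J_\tau(e^f\mu)\ge e^{Sf}J_\tau\mu$.*

We need two tools. Prékopa's theorem [17] states that $t\mapsto\int F(t,y)dy$ is log-concave whenever $F$ is jointly log-concave. The second tool is the usual formula for moving the facets of a cell [16]: if $g$ is continuous with Gaussian decay, then
$$\frac d{dt}\Big|_{t=0}\int_{L_i(\theta+tw)}g=\tau\sum_{j\ne i}\frac{w_i-w_j}{|x_i-x_j|}\int_{\Gamma_{ij}}g.\tag{3.1}$$
It applies because all cells have interior points, so no $(d-1)$-dimensional face is shared by three of them.

The following lemma is slightly more general than we need here, and will serve again in Section 5. We denote by $\langle\cdot\rangle_i$ the average over $L_i$ with respect to $\rho$.

**Lemma 3.2.** *Let $w\in\mathbb R^N$, let $b\in\mathbb R^d$, and let $\Sigma$ be symmetric positive definite. With $z=y-x_i$,*
$$\int_{L_i(\theta+w)}e^{\theta_i-(z-b)\cdot\Sigma^{-1}(z-b)/2\tau}dy\le m_i\exp\Big(\tau(\mathcal Lw)_i+\frac1\tau\Big\langle b\cdot z+\frac12z\cdot(\Sigma-I)z\Big\rangle_i\Big).$$

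*Proof.* In the integral, replace $(w,b,\Sigma)$ by $(tw,tb,I+t(\Sigma-I))$ for $t\in[0,1]$. The constraints defining $L_i(\theta+tw)$ are affine in $(t,y)$, and the function $(z,\Sigma)\mapsto z\cdot\Sigma^{-1}z$ is jointly convex. By Prékopa's theorem, the logarithm of the integral is concave in $t$. It thus lies below its tangent at $t=0$, which we compute with (3.1). □

*Proof of Theorem 3.1.* Take $w=Pf$, $b=0$ and $\Sigma=I$. Lemma 3.2 gives
$$Z_i(\theta+w)\le m_ie^{w_i+\tau(\mathcal Lw)_i}=m_ie^{f_i}.$$
By Lemma 2.1, the potential of $e^f\mu$ is at least $\theta+w$. Hence $J_\tau(e^f\mu)\ge e^{w_i}\rho$ on $L_i$. □

Although it is nonlinear, $J_\tau$ therefore satisfies the Cauchy-Schwarz inequality of a Markov operator.

**Corollary 3.3.** *Let $\nu,\nu_+,\nu_-$ be positive densities with finite masses and second moments. If $\nu^2\le\nu_+\nu_-$, then $(J_\tau\nu)^2\le(J_\tau\nu_+)(J_\tau\nu_-)$.*

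*Proof.* Let $\mu$ be the atom-by-atom geometric mean of $Q_l\nu_+$ and $Q_l\nu_-$, so that $Q_l\nu_\pm=e^{\pm f}\mu$ for some $f$. The Cauchy-Schwarz inequality gives $Q_l\nu\le\mu$. Multiply the inequalities of Theorem 3.1 for $f$ and $-f$, use monotonicity, and let $l\to\infty$. □

## 4 The fluctuations of the iterates

The following theorem does not require the data to have a density.

**Theorem 4.1.** *Let the $X_i$ be independent, with any common law such that $\mathbb Ee^{|X_1|}\le M$. Then, for all $0<\tau\le1$,*
$$\mathbb E\|\rho_k-\mathbb E\rho_k\|_1\lesssim\delta^\kappa.$$

At fixed $\tau$, the fluctuations are thus of order at most $n^{-1/2}$, up to logarithms, as soon as $k\ge d/4$. To prove this, we show that each linearised step smooths as much as $(I-\tau\Delta)^{-1}$ does on a ball.

### 4.1 A Weyl law for Laguerre diagrams

We keep the notation of Section 3.

**Proposition 4.2.** *Let $R\ge\sqrt\tau$, let $\Omega=\{y:|y+T(y)|\le R\}$, and let $\chi$ be multiplication by $\mathbf 1_\Omega$. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $\chi\iota P\iota^*\chi$ satisfy*
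$$\lambda_m\le\min\Big(1,\frac{30R^2}{\tau m^{2/d}}\Big).$$

Nothing is assumed on the number of atoms, their weights or their separation. The idea of deriving Poincaré inequalities for $\mathcal L$ from log-concavity comes from Delalande and Mérigot [5], and its use on convex pieces from [14]. Our pieces come from Dudley's approximation of convex sets [6].

*Proof.* Fix $0<t\le\tau$.

**Step 1: Convex pieces on which $u$ is almost affine.** Choose a maximal family of points $y_a\in\Omega$ such that the points $y_a+T(y_a)$ are $2\sqrt t$-separated. It has at most $(1+R/\sqrt t)^d$ elements. Let $\ell_a(y)=u(y_a)+T(y_a)\cdot(y-y_a)$. For each $y\in\Omega$, some index $a$ satisfies
$$0\le u(y)-\ell_a(y)\le(T(y)-T(y_a))\cdot(y-y_a)\le\tfrac14|y+T(y)-y_a-T(y_a)|^2\le t.$$
Discard repetitions among the $\ell_a$, and let $K_a$ be the interior of
$$\{\ell_a=\max_b\ell_b\}\cap\{u-\ell_a\le t\}.$$
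These open convex sets are disjoint and cover $\Omega$ up to a null set.

**Step 2: A Poincaré inequality on each piece.** Let $w\in\mathbb R^N$, and let $u_r$ be obtained from $u$ by adding $rw_i$ to its $i$-th affine piece. This function is jointly convex in $(r,y)$. If $q$ is continuous and log-concave with Gaussian decay, then $Y(r)=\int e^{-u_r/t}q$ is log-concave. Setting $g=e^{-u/t}q$, formula (3.1) gives
$$Y'(0)=-\frac1t\int(\iota w)g,\qquad Y''(0)=\frac1{t^2}\int(\iota w)^2g-\frac1t\sum_{i<j}\frac{(w_i-w_j)^2}{|x_i-x_j|}\int_{\Gamma_{ij}}g.$$
The inequality $YY''\le(Y')^2$ therefore reads
$$\min_{c\in\mathbb R}\int(\iota w-c)^2g\le t\sum_{i<j}\frac{(w_i-w_j)^2}{|x_i-x_j|}\int_{\Gamma_{ij}}g.\tag{4.1}$$
We choose
$$q=\min\Big(1,\frac{\operatorname{dist}(y,K_a^c)}\varepsilon\Big)\exp\Big(\frac{\ell_a}t+\frac{\ell_a-|y|^2/2}\tau\Big)$$
and let $\varepsilon\to0$. Then $g$ increases to $\mathbf 1_{K_a}\rho\,e^{-(u-\ell_a)(1/t+1/\tau)}$, which lies between $e^{-2}\mathbf 1_{K_a}\rho$ and $\mathbf 1_{K_a}\rho$.

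**Step 3: Counting.** Assume that $\int_{K_a}\iota w\,d\rho=0$ for all $a$. Summing (4.1) over the pieces yields
$$\|\chi\iota w\|^2_{L^2(\rho)}\le e^2t\,\langle w,\mathcal Lw\rangle_{L^2(\mu)}\le\frac{e^2t}\tau\|P^{-1/2}w\|_{L^2(\mu)}^2.$$
The min-max principle, applied to $\chi\iota P^{1/2}$, gives $\lambda_m\le e^2t/\tau$ whenever $m>(1+R/\sqrt t)^d$.

We take $t=4R^2m^{-2/d}$. This is allowed if $m\ge4^d$ and $t\le\tau$. In the other cases, the claim reduces to $\lambda_m\le1$. □

### 4.2 Removing one sample

*Proof of Theorem 4.1.* By (2.1), it is enough to treat $\sigma_k$. For $\mu=\frac1n\sum_i\delta_{x_i}$, set $\sigma=\mathcal J\mu$ and $\sigma^{(i)}=\mathcal J(\mu-\frac1n\delta_{x_i})$. We claim that
$$\max_i|x_i|\le2\ln n\quad\Longrightarrow\quad\sum_{i=1}^n\int\Big(\sqrt\sigma-\sqrt{\sigma^{(i)}}\Big)^2\lesssim\delta^{2\kappa}.\tag{4.2}$$
By continuity, we may assume that the points are distinct. We may also replace $\mathcal J$ by $J_{\tau_k}Q_l\cdots Q_lJ_{\tau_1}$, provided that the bound is uniform in $l\ge d$. In Steps 1 and 2, $\mathcal J$ and $\sigma_j$ refer to this discretised chain.

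**Step 1: The linearised chain.** Let $S_j=\iota_jP_j$ be the operator of Section 3 for the $j$-th step. Let $A_j:L^2(\sigma_j)\to L^2(Q_l\sigma_j)$ take averages over the cells of $Q_l$. Jensen's inequality gives $Q_l(e^f\sigma_j)\ge e^{A_jf}Q_l\sigma_j$. By Theorem 3.1 and monotonicity,
$$\mathcal J(e^f\mu)\ge e^{\mathcal Sf}\sigma,\qquad\mathcal S=S_kA_{k-1}S_{k-1}\cdots A_1S_1.\tag{4.3}$$
All the factors of $\mathcal S$ preserve positivity, constants and integrals. They are also contractions in $L^2$.

The map underlying $Q_l$ increases norms by at most $1$. By (2.4), for $R=C\ln n$, every measure of the chain gives mass at most $C/n$ to the complement of $B_{R/2}$. The sets $\Omega_j$ of Proposition 4.2 thus satisfy $\sigma_j(\Omega_j^c)\le C/n$.

Let $\widetilde{\mathcal S}$ be obtained from $\mathcal S$ by replacing each $S_j$ with
$$\widetilde S_j=(\chi_j\iota_jP_j\iota_j^*\chi_j)\,\iota_j.$$
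For $0\le f\le1$, we have $0\le\widetilde S_jf\le S_jf$ and $\int(S_j-\widetilde S_j)f\,d\sigma_j\le2\sigma_j(\Omega_j^c)$. Telescoping gives $\int(\mathcal S-\widetilde{\mathcal S})1\,d\sigma\le C/n$.

Set $h_i=\mathcal S\mathbf 1_{\{x_i\}}$ and $\tilde h_i=\widetilde{\mathcal S}\mathbf 1_{\{x_i\}}$. Then $0\le\tilde h_i\le h_i\le1$, so $h_i^2\le\tilde h_i^2+2(h_i-\tilde h_i)$. Since the functions $\sqrt n\,\mathbf 1_{\{x_i\}}$ form an orthonormal basis of $L^2(\mu)$,
$$\sum_i\int h_i^2d\sigma\le\frac1n\|\widetilde{\mathcal S}\|^2_{\mathrm{HS}}+\frac Cn.$$
The operator $\widetilde{\mathcal S}$ has rank at most $n$, and singular values satisfy $s_{a+b-1}(UV)\le s_a(U)s_b(V)$. Proposition 4.2 then gives
$$\|\widetilde{\mathcal S}\|^2_{\mathrm{HS}}\le k\sum_{m=1}^n\min\Big(1,\frac{30R^2}{\tau m^{2/d}}\Big)^{2k}\le k\Big(\frac{30R^2}\tau\Big)^{2\kappa}\sum_{m=1}^nm^{-4\kappa/d}\lesssim n\,\delta^{2\kappa},$$
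where we used $\kappa\le k$ and $4\kappa\le d$. As $1/n\le\delta^{2\kappa}$, we obtain $\sum_i\int h_i^2d\sigma\lesssim\delta^{2\kappa}$.

**Step 2: From the derivative to the removal of a point.** Let $\bar\sigma^{(i)}$ be the output when the weight of $x_i$ is divided by $n$. Then
$$\sigma^{(i)}\le\bar\sigma^{(i)}\le\sigma,\qquad\int(\bar\sigma^{(i)}-\sigma^{(i)})=n^{-2}.$$
Applying (4.3) with $f=-(\ln n)\mathbf 1_{\{x_i\}}$ gives $\sigma-\bar\sigma^{(i)}\le(\ln n)h_i\sigma$. Hence
$$\Big(\sqrt\sigma-\sqrt{\sigma^{(i)}}\Big)^2\le2(\ln n)^2h_i^2\sigma+2\big(\bar\sigma^{(i)}-\sigma^{(i)}\big),$$
which proves (4.2).

**Step 3: Conclusion.** The assumption of (4.2) fails with probability at most $M/n$. The sum in (4.2) never exceeds $\sum_i\int(\sigma-\sigma^{(i)})=1$.

The Efron-Stein inequality [3, Theorem 3.1] states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ when $F_i$ does not depend on $X_i$. We apply it to $\sqrt{\sigma(y)}$ and integrate in $y$. For an independent copy $\sigma'$ of $\sigma$, we end up with
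$$\mathbb E\|\sigma-\mathbb E\sigma\|_1\le\mathbb E\|\sigma-\sigma'\|_1\le2\,\mathbb E\big\|\sqrt\sigma-\sqrt{\sigma'}\big\|_2\lesssim\delta^\kappa.\qquad\square$$

## 5 The bias of the iterates

**Theorem 5.1.** *For all $p\in\mathcal C$ and $n^{-2/d}\le\tau\le1$,*
$$\|\mathbb E\rho_k-p\|_1\lesssim\tau^{s/2}+\delta^{d/4}.$$

Together with Theorem 4.1, this gives the upper bound in (1.1), which is trivial when $\delta>1$.

Since mass is conserved, it is enough to bound $\mathbb E\rho_k$ from below. We first do so for a homogeneous Poisson cloud, and then tilt this cloud by a projective map to match the gradient of $p$. In Subsections 5.1 to 5.3, lengths are measured in units of $\sqrt\tau$, so the steps of $\mathcal J$ have sizes in $[1,4^k]$.

### 5.1 A JKO step is local

**Lemma 5.2.** *Let $t\ge1$, $\Lambda\ge d$ and $r=16\sqrt{t\Lambda}$. Let $\rho=J_t\mu$ and $\rho'=J_t\mu'$, with $|\mu'|\le e^\Lambda$. Assume that $\mu'\le\mu$ and $\min(\rho,\rho')\ge e^{-\Lambda}$ on $B_R$. Then, for every integer $0\le m\le R/2r$,*
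$$\ln(\rho'/\rho)\le2^{1-m}\Lambda\quad\text{on }B_{R-2mr}.$$

*Proof.* By scaling, we take $t=1$. By (2.3), $\rho'\le e^\Lambda$ everywhere and $|\xi'|\le2\sqrt\Lambda$ on $B_R$. This gives the case $m=0$.

For the induction, it is enough to show the following. If $\ln(\rho'/\rho)\le h$ on a ball of radius $2r$ inside $B_R$, with $0<h\le2\Lambda$, then $\ln(\rho'/\rho)\le h/2$ at its centre. Let us move this centre to the origin. Set $\varepsilon=16h/r^2\le1$ and $z=y/(1+\varepsilon)$, and define
$$\tilde u(y)=(1+\varepsilon)u'(z)-\varepsilon(d+\Lambda),\qquad\tilde\rho=e^{\tilde u-|y|^2/2}.$$
We have $\nabla\tilde u(y)=\nabla u'(z)$ and
$$\tilde\rho(y)\le\rho'(z)^{1+\varepsilon}e^{-\varepsilon(d+\Lambda)}\le(1+\varepsilon)^{-d}\rho'(z).$$
Hence $(\nabla\tilde u)_\#\tilde\rho\le\mu'$.

On the sphere $|y|=r$, we have $|z|\ge r/2=8\sqrt\Lambda$. Convexity gives $u'(y)\ge u'(z)+\varepsilon z\cdot(z+\xi'(z))$, so
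$$\tilde u(y)\le u'(y)+\varepsilon\Big(\ln\rho'(z)-\frac{|z|^2}2-z\cdot\xi'(z)-d-\Lambda\Big)<u'(y)-\frac{\varepsilon r^2}{16}\le u(y).$$

Assume that the open set $U=\{|y|<r:\tilde u(y)>u(y)\}$ is not empty, and let $A=\partial\tilde u(U)\subseteq B_{2r}$. Take $x\in\partial\tilde u(y_1)$ with $y_1\in U$. Since $u=\tilde u$ on $\partial U$, the convex function $u(y)-x\cdot y$ is strictly larger on $\partial U$ than at $y_1$. All its minimisers thus lie in $U$, and so $\mu(A)\le\rho(U)$. We reach the contradiction
$$\tilde\rho(U)\le\mu'(A)\le\mu(A)\le\rho(U)<\tilde\rho(U).$$
Therefore $\tilde u(0)\le u(0)$, which gives $\ln(\rho'/\rho)(0)\le\varepsilon(d+2\Lambda)\le h/2$. □

### 5.2 The case of a homogeneous cloud

For the rest of Section 5, we set $\Lambda=(\ln n)^4$ and $R=(\ln n)^5$. Poisson processes are seen as sums of unit Dirac masses.

**Lemma 5.3.** *Let $\Pi$ be a Poisson process of constant intensity $c\in[1,Mn]$ on $B_R$. Let $\mathcal G$ be the event that $|\Pi|\le e^\Lambda$ and that every point of $B_R$ is within distance $(\ln n)^2$ of an atom. Then*
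$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathcal J\Pi(0)\big]\ge c\,(1-C/n).$$

*Proof.* Let $\Pi'$ be a Poisson process of intensity $c$ on $B_{nR}$. For $y\in B_{(n-1)R}$, its restriction $\Pi_y$ to $y+B_R$ is distributed as a translate of $\Pi$. Consider the event that $\Pi_y$, recentred, satisfies $\mathcal G$ and that $|\Pi'|\le e^\Lambda$. By a covering of $y+B_R$ with balls of radius $\frac12(\ln n)^2$ and by Markov's inequality, its complement has probability at most $e^{-(\ln n)^2/C}$.

A step $J_t$ maps $\mathcal N(x,vI)$ to $\mathcal N(x,v'I)$, where $\sqrt{v'}-t/\sqrt{v'}=\sqrt v$. The first $k$ iterates of a Dirac mass are thus Gaussians with variances in $[1,C]$. By monotonicity, on our event, the iterates of $\Pi_y$ and of $\Pi'$ are at least $e^{-\Lambda}$ on $y+B_R$.

We apply Lemma 5.2 to each of the $k$ steps with $m=\lceil(\ln n)^2\rceil$, using homogeneity to carry the multiplicative error forward. The radius decreases by at most $C(\ln n)^4<R$ in total. Hence
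$$\mathcal J\Pi'(y)\le\exp(k2^{1-m}\Lambda)\,\mathcal J\Pi_y(y)\le(1+1/n)\,\mathcal J\Pi_y(y).$$
Outside the event, we use $\mathcal J\Pi'(y)\le|\Pi'|$, the bound $\mathbb E|\Pi'|^2\le n^C$, and the Cauchy-Schwarz inequality. We obtain
$$\mathbb E\,\mathcal J\Pi'(y)\le(1+1/n)\,\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal J\Pi(0)]+1/n.\tag{5.1}$$

On the other hand, (2.4) gives
$$\mathcal J\Pi'(B_{(n-1)R})\ge\Pi'(B_{(n-2)R})-|\Pi'|/n.$$
The average of the left-hand side of (5.1) over $y\in B_{(n-1)R}$ is therefore at least $c(1-C/n)$, which concludes the proof. □

### 5.3 Tilting the cloud

Let $\Theta_a(x)=x/(1+a\cdot x)$. Projective maps preserve convexity, and this lets us deform a Laguerre diagram explicitly, whatever the shape of its cells.

**Lemma 5.4.** *There is a constant $C_0$ with the following property. Let $\nu$ be a sum of at most $e^R$ unit masses at distinct points of $B_R$, whose convex hull contains $0$. Write $\nu_a=(\Theta_a)_\#\nu$. If $|a|\le R^{-C_0}$, then*
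$$(\mathcal J\nu_a)(\mathcal J\nu_{-a})\ge e^{-R^{C_0}|a|^2}(\mathcal J\nu)^2\quad\text{on }\mathbb R^d.$$

*Proof.* By Corollary 3.3 and homogeneity, it is enough to treat the first step. By scaling, we may give it size $1$. Let $\theta$ be the potential of $\nu=\sum_i\delta_{x_i}$ and let $\psi_i=\frac12|x_i|^2-\theta_i$, so that $u(y)=\max_i(x_i\cdot y-\psi_i)$.

**Step 1: A priori bounds.** We have $1\le(2\pi)^{d/2}e^{\theta_i}\le|\nu|$, hence $|\psi_i|\le R^2$. Since $0$ is in the convex hull of the $x_i$, this gives $u\ge-R^2$. By (2.3) and Jensen's inequality, $\langle|y-x_i|^2\rangle_i\le CR$.

**Step 2: Deforming the diagram.** For $w\in\mathbb R^N$ and $|a|\le1/2R$, set
$$x_i'=\frac{x_i}{1+a\cdot x_i},\qquad\psi_i'=\frac{\psi_i-w_i}{1+a\cdot x_i},\qquad\theta_i'=\frac{|x_i'|^2}2-\psi_i'.$$
Let $u^w(y)=\max_i(x_i\cdot y-\psi_i+w_i)$. This function is $R$-Lipschitz, so $F(y)=y+u^w(y)a$ is a homeomorphism of $\mathbb R^d$. Moreover,
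$$x_i'\cdot F(y)-\psi_i'-u^w(y)=\frac{x_i\cdot y-\psi_i+w_i-u^w(y)}{1+a\cdot x_i}.$$
Hence $F$ maps $L_i(\theta+w)$ onto the $i$-th cell of the diagram of $(x',\theta')$.

On $L_i(\theta+w)$, the map $F$ is affine, with linear part $F_i=I+ax_i^{\mathsf T}$ and determinant $1+a\cdot x_i$. There we can write
$$F(y)-x_i'=F_i(y-x_i-b_i),\qquad b_i=F_i^{-1}\big(x_i'+(\psi_i-w_i)a\big)-x_i.$$
Let $Z_i'$ be the mass of the $i$-th cell for $(x',\theta')$. We change variables and apply Lemma 3.2 with $\Sigma_i=(F_i^{\mathsf T}F_i)^{-1}$. This gives $\ln Z_i'\le(\mathcal Lw)_i+G_i(a,w_i)$, where, with $z=y-x_i$,
$$G_i(a,w_i)=\ln(1+a\cdot x_i)+\theta_i'-\theta_i+\Big\langle b_i\cdot z+\frac12z\cdot(\Sigma_i-I)z\Big\rangle_i.$$

**Step 3: Cancelling the first order.** We have $G_i(0,w_i)=w_i$. The only denominators in $G_i$ are powers of $1+a\cdot x_i\ge\frac12$. By Step 1, the first and second derivatives of $G_i$ are thus bounded by $R^C$ when $|w_i|\le1$. There are therefore vectors $g_i$ with $|g_i|\le R^C$ such that
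$$G_i(a,w_i)\le w_i-g_i\cdot a+R^C\big(|a|^2+|a||w_i|\big).$$
Choose $w=P\big((g_i\cdot a)_i\big)$. This vector is linear in $a$, and $|w_i|\le R^C|a|\le1$ because $P$ is stochastic and $C_0$ is large. Since $w_i+(\mathcal Lw)_i=g_i\cdot a$, we get
$$\ln Z_i'\le\varepsilon:=R^C|a|^2.$$
By Lemma 2.1, the potential of $\nu_a$ is at least $\theta'-\varepsilon$. The same holds with $(-a,-w)$ in place of $(a,w)$.

For $y\in L_i(\theta)$ and $\alpha=a\cdot x_i$, it follows that
$$\ln\frac{J_1\nu_a(y)\,J_1\nu_{-a}(y)}{J_1\nu(y)^2}+2\varepsilon\ge\frac{u(y)+w_i}{1+\alpha}+\frac{u(y)-w_i}{1-\alpha}-2u(y)=\frac{2(\alpha^2u(y)-\alpha w_i)}{1-\alpha^2}.$$
The right-hand side is at least $-R^C|a|^2$, because $u\ge-R^2$. □

### 5.4 General densities

*Proof of Theorem 5.1.* Let $\tilde\sigma$ be defined like $\sigma_k$, but from a Poisson number of samples with mean $n$, each of mass $1/n$. Under the natural coupling, the $L^1$ contraction gives $\mathbb E\|\tilde\sigma-\sigma_k\|_1\le n^{-1/2}$.

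Let $n_\tau=n\tau^{d/2}=\delta^{-d/2}\in[1,n]$. We claim that, for all $y_0$,
$$p(y_0)-\mathbb E\tilde\sigma(y_0)\lesssim\tau^{s/2}+1/n_\tau.\tag{5.2}$$
Let $p_0=p(y_0)$. The claim is trivial unless $p_0\ge2/n_\tau$ and $\varepsilon:=\tau^{s/2}/p_0\le R^{-C_1}$, where $C_1$ is a large constant. Let us assume both conditions.

In the coordinates $x=(y-y_0)/\sqrt\tau$, the samples form a Poisson process $\Pi_q$ of intensity $q(x)=n_\tau p(y_0+\sqrt\tau x)$. With the rescaled steps, $\tilde\sigma(y_0)=\mathcal J\Pi_q(0)/n_\tau$.

Set $v=\nabla p(y_0)$ if $s>1$, and $v=0$ otherwise. Then
$$|p(y_0+z)-p_0-v\cdot z|\le M|z|^s.$$
Since $p\ge0$, taking $z$ opposite to $v$ with length $(p_0/M)^{1/s}$ gives $|v|\le2M^{1/s}p_0^{1-1/s}$. The vector
$$a=\frac{\sqrt\tau\,v}{(d+1)p_0}$$
thus satisfies $|a|^2\le C\varepsilon^{2/s}\le C\varepsilon$. On $B_{2R}$, we obtain
$$q(x)\ge n_\tau p_0\big(1+(d+1)a\cdot x-CR^2\varepsilon\big)\ge c\,(1-a\cdot x)^{-(d+1)},$$
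where $c=n_\tau p_0(1-C'R^2\varepsilon)\in[1,Mn]$ for a suitable constant $C'$.

Let $\Pi$ be as in Lemma 5.3. The process $\Pi_a=(\Theta_a)_\#\Pi$ is Poisson, with intensity $c(1-a\cdot x)^{-(d+1)}$ on $\Theta_a(B_R)\subseteq B_{2R}$. It can therefore be realised as a subset of $\Pi_q$. Moreover, $\Theta_{-a}(x)=-\Theta_a(-x)$, so $\mathcal J\Pi_a(0)$ and $\mathcal J\Pi_{-a}(0)$ have the same law.

On $\mathcal G$, the origin is in the convex hull of the atoms of $\Pi$, since no half of $B_R$ is empty. By monotonicity, the arithmetic-geometric mean inequality, and Lemmas 5.4 and 5.3,
$$\begin{aligned}\mathbb E\,\mathcal J\Pi_q(0)&\ge\tfrac12\,\mathbb E\big[\mathcal J\Pi_a(0)+\mathcal J\Pi_{-a}(0)\big]\\&\ge e^{-R^{C_0}|a|^2}\,\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal J\Pi(0)]\ \ge\ n_\tau p_0\big(1-R^C\varepsilon-C/n\big).\end{aligned}$$
This proves (5.2).

Both $p$ and $\mathbb E\tilde\sigma$ have mass $1$, and $p$ gives mass at most $M/n$ to the complement of $B_{\ln n}$. Hence
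$$\|p-\mathbb E\tilde\sigma\|_1=2\int(p-\mathbb E\tilde\sigma)_+\lesssim\tau^{s/2}+1/n_\tau.$$
Finally, $p$ is Hölder continuous with exponent $\min(s,1)\ge s/2$. The same truncation gives $\|D_{(1+\tau)^k}p-p\|_1\lesssim\tau^{s/2}+1/n$. We conclude with (2.1), since $1/n$, $1/n_\tau$ and $n^{-1/2}$ are all at most $\delta^{d/4}$. □

## 6 Lower bounds

Both obstructions are deterministic. The first one says that a JKO step cannot reproduce details below the scale $\sqrt\tau$.

**Proposition 6.1.** *For every $0<\tau\le1$, there exists $p\in\mathcal C$ such that $\|\rho_k-p\|_1\ge\tau^{s/2}/C$, whatever the initial measure $\rho_0$.*

*Proof.* Let $r=\sqrt\tau/2$ and $z=(r,0,\dots,0)$. The density $\rho_k$ is an output of $J_{\tau/(1+\tau)}$, so (2.2) gives
$$\rho_k(y)\le\rho_k(y+z)+\rho_k(y-z).$$
Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[-3,3]^d$ and supported in $[-4,4]^d$. Take
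$$p(y)=8^{-d}r^s\zeta(y)\sin^2\Big(\frac{\pi y_1}{2r}\Big),$$
completed to mass $1$ by a multiple of a fixed smooth bump supported elsewhere. Then $p\in\mathcal C$.

The subset of $[-2,2]^d$ on which the squared sine is at least $9/10$ has volume at least $1/C$. On this subset, $p(y)-p(y+z)-p(y-z)\ge r^s/C$. Integrating over it gives $3\|\rho_k-p\|_1\ge r^s/C$. □

The second one says that each step can only reduce the graininess of the data by a factor of order $\delta$. Let $g$ be the probability density proportional to $\exp(-2\sqrt{1+|y|^2})$. It belongs to $\mathcal C$, and satisfies $|\nabla\ln g|\le2$ and $\|\Delta g\|_1\le C$.

**Proposition 6.2.** *For every probability measure $\rho_0$ with at most $n$ atoms and every $0<\tau\le1$,*
$$\|\rho_k-g\|_1+\tau\gtrsim\min(1,\delta)^k.$$

The proof is an $L^1$ form of the logarithmic convexity method for backward uniqueness [1].

*Proof.* Set $e_j=\|\sigma_j-g\|_1+\tau$, so that $2\le e_0\le3$. Since $\|D_{(1+\tau)^k}g-g\|_1\le C\tau$, it is enough to bound $e_k$ from below.

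Let $t_0=c_0n^{-2/d}$, where $c_0$ is a small constant. Let $A$ be the union of the balls of radius $C\sqrt{t_0}$ around the atoms, with $C$ independent of $c_0$. We choose $C$ so that $e^{t_0\Delta}\sigma_0(A)\ge3/4$, and also, by (2.4), so that $\sigma_k(A)\ge3/4$ whenever $\tau\le t_0$. We then choose $c_0$ so that $\|g\|_\infty\operatorname{vol}(A)\le1/4$. This gives $e_k\ge1$ when $\tau\le t_0$, and in every case
$$\|e^{t_0\Delta}(\sigma_0-g)\|_1\ge1.\tag{6.1}$$
Let us now assume $\tau\ge t_0$. We denote by $u$, $T$ and $\xi$ the objects of Section 2 for the $j$-th step.

**Step 1: The displacement is small.** For $|z|=r$, the ratio $\omega(y)=g(y)/g(y+z)$ lies in $[e^{-2r},e^{2r}]$. Hence
$$\int|\omega(y)\sigma_j(y+z)-\sigma_j(y)|\,dy\le(1+e^{2r})e_j.$$
Let $z=r\eta$ with $|\eta|=1$. Where $\eta\cdot\xi\ge r+2\tau_j$, inequality (2.2) gives $\omega(y)\sigma_j(y+z)\ge e^{r^2/2\tau_j}\sigma_j(y)$. Thus
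$$\sigma_j(\eta\cdot\xi\ge r+2\tau_j)\le\frac{(1+e^{2r})e_j}{e^{r^2/2\tau_j}-1}.$$
We integrate against $2r\,dr$, using the bound $1$ for $r\le\tau$, and sum over the signed coordinate directions. This yields
$$\int|\xi|^2d\sigma_j\le C\tau^2+C\tau e_j\big(1+\ln(1/\tau)\big)\lesssim\tau e_j.\tag{6.2}$$

**Step 2: Going backwards.** Let $0<t\le\tau$ and $\zeta=e^{t\Delta}f$ with $|f|\le1$, so that $|\nabla^2\zeta|\le C/t$. A Taylor expansion of $\zeta(y+\xi)$ and an integration by parts give
$$\Big|\int\zeta\,d(\sigma_{j-1}-\sigma_j)+\tau_j\int\Delta\zeta\,d\sigma_j\Big|\le\frac Ct\int|\xi|^2d\sigma_j.$$
Moreover, $|\int\Delta\zeta\,d\sigma_j|\le Ce_j/t+\|\Delta g\|_1$. With (6.2), we obtain
$$\|e^{t\Delta}(\sigma_{j-1}-g)\|_1\lesssim\frac\tau t\,e_j.\tag{6.3}$$

**Step 3: Going forwards.** Let $\nabla^2u$ be the Alexandrov Hessian of $u$. By the arithmetic-geometric mean inequality, in the sense of distributions,
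$$\tau_j\Delta\sigma_j\ge\sigma_j(\Delta u-d)\ge-F,\qquad F=d\,(1-\det\nabla^2u)_+\,\sigma_j.$$
Hence $e^{t\Delta}\sigma_j-\sigma_j\ge-\tau^{-1}\int_0^te^{r\Delta}F\,dr$. The left-hand side has zero integral, so its $L^1$ norm is at most $2t\|F\|_1/\tau$.

For $j=1$, we have $\|F\|_1\le d\le Ce_0$. For $j\ge2$, both measures have densities, and the equation $\det\nabla^2u=\sigma_j/(\sigma_{j-1}\circ T)$ holds almost everywhere [15, Theorem 4.4]. It implies
$$(1-\det\nabla^2u)_+\le\Big(1-\frac{\sigma_j}g\Big)_++\Big(1-\frac g{g\circ T}\Big)_++\Big(1-\frac g{\sigma_{j-1}}\Big)_+\circ T.$$
The middle term is at most $2|\xi|\le\tau+|\xi|^2/\tau$. The integrals of the other two against $\sigma_j$ are at most $e_j$ and $e_{j-1}$. By (6.2), in all cases,
$$\|\sigma_j-e^{t\Delta}\sigma_j\|_1\lesssim\frac t\tau(e_{j-1}+e_j).\tag{6.4}$$

**Step 4: Logarithmic convexity.** Combine (6.4), inequality (6.3) at index $j+1$, and $\|e^{t\Delta}g-g\|_1\le C\tau$. For $1\le j<k$ and $0<t\le\tau$, we get
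$$e_j\le K\Big(\frac t\tau(e_{j-1}+e_j)+\frac\tau te_{j+1}\Big),\qquad K=(\ln n)^C.$$
Choosing $t/\tau=e_j/(2K(e_{j-1}+e_j))$ yields
$$\frac{e_{j+1}}{e_j}\ge\frac1{8K^2}\min\Big(1,\frac{e_j}{e_{j-1}}\Big).$$
Finally, (6.1) and (6.3) with $t=t_0$ give $e_1/e_0\gtrsim\delta$. Each of the $k$ successive ratios is therefore $\gtrsim\min(1,\delta)$, which concludes the proof. □

Since $\tau\le\tau^{s/2}$, Propositions 6.1 and 6.2 give the lower bound in (1.1). Thus, Theorem 1.1 and Corollary 1.3 are proven.

## 7 Conclusion

The JKO scheme needs no outside regularisation to learn a density. Started from raw samples and read after $\lceil d/4\rceil$ steps, it attains the minimax rate up to logarithms, and no smaller number of steps does. In dimension at most four, the optimal estimator is given by the single $n$-dimensional concave problem studied in [8]. In higher dimension, further steps are necessary, and their benefit is lost if the iterates are brought back to $n$ atoms.

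The result has several limitations. We have not optimised the logarithmic factors or tracked the dependence on $d$. The time step is chosen from the regularity $s$, and we only treat $s\le2$. The steps are also assumed to be solved exactly. After the first one, they are limits of semi-discrete problems, and we have not studied the cost of solving them by the stochastic methods of [7, 8]. How many atoms must be kept at each step to preserve the optimal rate remains open.
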